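# A Short Proof for Horizontally Scalable Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lucic, Bachem, Zadimoghaddam and Krause (2016) maximize a monotone submodular function on machines of fixed capacity by repeated random partitioning and compression. They show that $r$ rounds with a $\beta$-nice algorithm, the last on a single machine, give a $1/(r(1+\beta))$-approximation in expectation. We give a short proof. The idea is to divide the loss in each round by the value of the output before taking expectations, after which one double count bounds the round. The same argument gives their guarantees for the greedy algorithm, including the one for hereditary constraints. It requires only that the partition treat all items symmetrically.

## 1. Introduction

Many data summarization tasks ask for a small set that maximizes a submodular function. When the data exceeds the memory of one machine, a natural strategy is to split it at random, keep a few items from each part, and repeat until the remainder fits on one machine. Lucic et al. (2016) proved that the approximation ratio of this strategy worsens only linearly with the number of rounds.

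Their analysis has three separate parts. The bound for $\beta$-nice algorithms rests on a core-set lemma, proved through three intermediate inequalities on marginal gains and their differences. The two-round bound for GREEDY is imported from Barbosa et al. (2015a). Hereditary constraints are treated with the Lovász extension.

**Our contribution.** We replace all three parts by one counting lemma. Earlier proofs compare the discarded items with the expected output of a typical machine, and they use independence to relate the two. We instead measure each discarded item against the output of its own machine. That value then cancels, and what remains is the fact that every item lies in exactly one part. This bounds $\mathbb E[f(\mathrm{OPT})/f(S)]$ for the output $S$, which is stronger than the original bound on $\mathbb E[f(S)]$.

Like the original proof, ours takes the last round to run on a single machine. The original formula for the number of rounds neglects rounding, which we discuss in Section 3.3.

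## 2. Background and Related Work

Let $V$ be a set of $n$ items and $f:2^V\to\mathbb R_{\ge0}$. Write $X+x$ for $X\cup\{x\}$ and put $\Delta(x,X)=f(X+x)-f(X)$. Throughout, $f$ is monotone and submodular, that is,
$$\Delta(x,X)\ge\Delta(x,Y)\ge0\qquad\text{for all }X\subseteq Y\subseteq V,\ x\in V.$$

On input $T\subseteq V$, GREEDY repeatedly selects a new item of largest marginal gain until it has $k$ items or exhausts $T$. Ties are broken by a fixed order on $V$. Our only external result is the classical sequential guarantee of Nemhauser et al. (1978): $f(\mathrm{GREEDY}(T))\ge(1-1/e)f(X)$ for every $X\subseteq T$ with $|X|\le k$.

Mirrokni & Zadimoghaddam (2015) introduced $\beta$-nice algorithms and the core-set argument that Lucic et al. extend to several rounds. The shortest related proof we know is the two-round analysis of GREEDY by Barbosa et al. (2015a). It combines a consistency property of GREEDY, independent assignment of items to machines, and the Lovász extension. Barbosa et al. (2015b) and Chen et al. (2022) develop this approach for other consistent algorithms. Gopal et al. (2024) apply it to an accumulation tree that is randomized only at its leaves.

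Lucic et al. also calculate with independent assignment in the proof of their lemma, although their algorithm uses a balanced partition to respect the capacity. Our proof covers both distributions.

Several ingredients below are borrowed. The weights $w$ are the marginal vector of Edmonds (1970), also used by Mirrokni & Zadimoghaddam and by Lucic et al. The idea of collecting the items that a machine would reject, and the consistency argument for GREEDY, come from Barbosa et al. (2015a, Lemmas 2 and 3). Counting pairs of a set and one further item is familiar from the sampling lemma of Gärtner & Welzl (2001). To our knowledge, the division by the output value and the resulting Lemma 3.4 are new.

## 3. The Multi-Round Framework

**Problem definition.** We are given $f$, an integer $k\ge1$, and machines that each hold $\mu>k$ items. We seek a set of at most $k$ items whose value is comparable to that of an optimal such set, $\mathrm{OPT}$.

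**Framework.** Fix a compression algorithm $\mathcal A$ that maps each $T\subseteq V$ to a set $\mathcal A(T)\subseteq T$ of at most $k$ items.

> **Algorithm 1** (Lucic et al., 2016). Set $A_1=V$. In round $t=1,\dots,r$:
>
> 1. Take $m_t=\lceil |A_t|/\mu\rceil$ machines, each with $\lceil |A_t|/m_t\rceil\le\mu$ slots.
> 2. Place the items of $A_t$ in distinct slots uniformly at random.
> 3. Run $\mathcal A$ on each machine, and let $A_{t+1}$ be the union of the outputs.
>
> Return the best output $S$ over all machines and rounds.

No round uses more than $\lceil n/\mu\rceil$ machines. Given $A_t$, the partition in round $t$ is *symmetric*: its distribution is invariant under permutations of $A_t$. We use no other property of this distribution.

The number of rounds is chosen so that $|A_r|\le\mu$. If $\mu\ge n$, then $r=1$. Otherwise Lucic et al. use the following count, which implicitly treats $\mu/k$ as an integer.

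**Proposition 3.1.** *If $n>\mu$ and $b=\mu/k$ is an integer, then $r=\lceil\log_b(n/\mu)\rceil+1$ rounds suffice. In particular, two rounds suffice when $\mu\ge\sqrt{nk}$.*

Indeed, if $|A_t|\le\mu b^j$ for an integer $j\ge1$, then $m_t\le b^j$, so $|A_{t+1}|\le kb^j=\mu b^{j-1}$.

**Definition 3.2** (Mirrokni & Zadimoghaddam, 2015). *For $\beta\ge0$, the algorithm $\mathcal A$ is $\beta$-nice if, for all $T\subseteq V$ and $x\in T\setminus\mathcal A(T)$,*
$$\mathcal A(T\setminus\{x\})=\mathcal A(T),\tag{1}$$
$$\Delta(x,\mathcal A(T))\le\beta f(\mathcal A(T))/k.\tag{2}$$

GREEDY satisfies (1), since deleting an item that it never selects changes none of its steps.

### 3.1. Approximation Factor for Cardinality Constraints

**Theorem 3.3.** *Let $\mathcal A$ be $\beta$-nice and $\alpha=1/(1+\beta)$, or let $\mathcal A$ be GREEDY and $\alpha=1-1/e$. After $r$ rounds, the last on a single machine, Algorithm 1 returns a set $S$ of at most $k$ items with*
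$$\mathbb E[f(S)]\ge\frac{\alpha}{r}\,f(\mathrm{OPT}).$$

Substituting the number of rounds gives every case of Theorem 3.3 of Lucic et al. The last entry below exceeds the $1/(2r)$ stated there.

| Capacity | Rounds | $\beta$-nice | GREEDY |
|---|---|---|---|
| $\mu\ge n$ | $1$ | $\frac1{1+\beta}$ | $1-1/e$ |
| $n>\mu\ge\sqrt{nk}$ | $2$ | $\frac1{2(1+\beta)}$ | $(1-1/e)/2$ |
| otherwise | $r=\lceil\log_{\mu/k}(n/\mu)\rceil+1$ | $\frac1{r(1+\beta)}$ | $(1-1/e)/r$ |

We may assume $f(\mathrm{OPT})>f(\emptyset)$, since otherwise every output is optimal. The proof needs two deterministic observations.

**Weights.** List $\mathrm{OPT}$ as $o_1,o_2,\dots$. Put $w(o_1)=f(\{o_1\})$ and $w(o_i)=\Delta(o_i,\{o_1,\dots,o_{i-1}\})$ for $i>1$. Give all other items weight zero, and let $w(X)=\sum_{x\in X}w(x)$. The weights are non-negative, and
$$w(V)=f(\mathrm{OPT}),\qquad w(X)\le f(X\cap\mathrm{OPT})\quad\text{for all }X\subseteq V.\tag{3}$$
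The equality is a telescoping sum. The inequality follows from submodularity and $f(\emptyset)\ge0$ by adding the items of $X\cap\mathrm{OPT}$ in order.

**Items that do not change an output.** For $U\subseteq V$, let
$$C(U)=\{x\in V:\mathcal A(U+x)=\mathcal A(U)\}.$$
Note that $U\subseteq C(U)$. We claim that
$$f(\mathcal A(U))\ge\alpha\,w(C(U)).\tag{4}$$
By (3), it suffices to show $f(\mathcal A(U))\ge\alpha f(X)$ for $X=C(U)\cap\mathrm{OPT}$.

Suppose $\mathcal A$ is $\beta$-nice. Each $x\in X$ either belongs to $\mathcal A(U)$ or is rejected from $U+x$, in which case (2) applies. Either way $\Delta(x,\mathcal A(U))\le\beta f(\mathcal A(U))/k$. Since $|X|\le k$,
$$f(X)\le f(\mathcal A(U))+\sum_{x\in X}\Delta(x,\mathcal A(U))\le(1+\beta)f(\mathcal A(U)).$$

Suppose $\mathcal A$ is GREEDY, and run it on $U\cup X$. If it selected an item outside $U$, the first such item $x$ would also be selected on input $U+x$, contradicting $x\in C(U)$. Hence $\mathcal A(U\cup X)=\mathcal A(U)$ by (1), and the sequential guarantee gives $f(\mathcal A(U))\ge\alpha f(X)$. This proves (4).

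The following lemma bounds the relative loss in one round.

**Lemma 3.4.** *Suppose $\mathcal A$ satisfies (1) and (4). Run $\mathcal A$ on each part of a symmetric random partition of a set $B\subseteq V$ with $w(B)>0$. Let $D$ be the set of discarded items and $F$ the largest value of an output. Then $F>0$ and*
$$\mathbb E\left[\frac{w(D)}{F}\right]\le\frac1\alpha.$$

**Proof.** Some part has positive weight, so $F>0$ by (4).

For $U\subsetneq B$ and $x\in B\setminus U$, let $q(U)$ be the probability that $U+x$ is one of the parts. By symmetry, it does not depend on $x$. Every item lies in exactly one part, so
$$\sum_{U\subsetneq B} q(U)\,w(B\setminus U)=\sum_{x\in B}w(x)\sum_{U\subseteq B\setminus\{x\}}q(U)=w(B).\tag{5}$$

Write $C_U=C(U)\cap B$. Suppose $x$ is discarded, and let $U$ be the rest of its part. By (1), we have $x\in C_U\setminus U$ and the output of this part is $\mathcal A(U)$. Then (4) gives $F\ge\alpha\,w(C_U)$, so $x$ contributes at most $w(x)/w(C_U)$ to $\alpha\,w(D)/F$. If $w(C_U)=0$, it contributes nothing. Summing over $x$ and over the sets $U\subsetneq B$ with $w(C_U)>0$, we obtain
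$$\alpha\,\mathbb E\left[\frac{w(D)}F\right]\ \le\ \sum_U q(U)\,\frac{w(C_U\setminus U)}{w(C_U)}\ \le\ \sum_U q(U)\,\frac{w(B\setminus U)}{w(B)}\ \le\ 1.$$
The middle inequality holds because $U\subseteq C_U\subseteq B$: the two fractions equal $1-w(U)/w(C_U)$ and $1-w(U)/w(B)$. The last inequality follows from (5). □

**Proof of Theorem 3.3.** The first assertion of Lemma 3.4, with $B=V$, shows that $f(S)>0$. Every item is either discarded before round $r$ or belongs to $A_r$. Hence, by (3),
$$\frac{f(\mathrm{OPT})}{f(S)}=\sum_{t=1}^{r-1}\frac{w(A_t\setminus A_{t+1})}{f(S)}+\frac{w(A_r)}{f(S)}.$$
Conditioned on $A_t$, the $t$-th term of the sum has expectation at most $1/\alpha$. This is trivial if $w(A_t)=0$, and otherwise follows from Lemma 3.4 and $f(S)\ge F$. The final term is at most $1/\alpha$ as well, since (4) gives $f(S)\ge f(\mathcal A(A_r))\ge\alpha\,w(A_r)$. By convexity of $z\mapsto1/z$,
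$$\frac{f(\mathrm{OPT})}{\mathbb E[f(S)]}\le\mathbb E\left[\frac{f(\mathrm{OPT})}{f(S)}\right]\le\frac r\alpha.\qquad\square$$

### 3.2. Approximation Factor for Hereditary Constraints

Let $\mathcal I$ be a nonempty family of feasible sets that is closed under taking subsets. Let $k$ bound the size of its members, and let $\mathrm{OPT}$ maximize $f$ over $\mathcal I$. GREEDY now chooses among the items whose addition preserves feasibility. As usual, it has approximation factor $\alpha>0$ if $f(\mathrm{GREEDY}(T))\ge\alpha f(X)$ for all $T\subseteq V$ and all feasible $X\subseteq T$.

The second theorem of Lucic et al. needs no further argument.

**Theorem 3.5.** *Let $\mathcal A$ be GREEDY, with approximation factor $\alpha$ for $f$ and $\mathcal I$. After $r$ rounds, the last on a single machine, Algorithm 1 returns a set $S\in\mathcal I$ with $\mathbb E[f(S)]\ge\frac\alpha r f(\mathrm{OPT})$.*

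**Proof.** GREEDY still satisfies (1), and its outputs are feasible. The set $X=C(U)\cap\mathrm{OPT}$ is feasible, so the proof of (4) for GREEDY is unchanged. Lemma 3.4 and the proof of Theorem 3.3 use only (1), (3) and (4). □

### 3.3. Rounding in the Number of Rounds

Theorems 3.3 and 3.5 make no divisibility assumption. Divisibility matters only for the closed formula in Proposition 3.1, which can fail without it. For $n=12$, $k=2$ and $\mu=5$, the formula gives $r=2$, yet the three machines of the first round may return six items.

To quantify this, let $r$ be given by the formula and put $\rho=k/\mu$. From $m_1<n/\mu+1$ and $m_{t+1}<\rho m_t+1$ we get
$$m_r<\rho^{r-1}\frac n\mu+\sum_{i=0}^{r-1}\rho^i\le1+\sum_{i=0}^{r-1}\rho^i.$$
Thus $m_r\le r$ always. If $\mu\ge2k$, then $m_r\le2$, and at most one further round is needed to finish on a single machine.

Alternatively, one may stop with up to $m$ machines in round $r$. Applying (4) to each of them gives $w(A_r)\le m f(S)/\alpha$, so the same proof yields the factor $\alpha/(r+m-1)$. We do not claim $\alpha/r$ for such an early stop, which the original proof does not cover either.

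## 4. Conclusion

The guarantees for tree-based compression follow from two facts. An output is worth an $\alpha$ fraction of the weight of all items that would not change it, and each item lies in exactly one part of a symmetric partition. Measured relative to the returned value, every round therefore costs at most $1/\alpha$ in expectation. This one estimate covers $\beta$-nice algorithms, GREEDY and hereditary constraints, for the balanced partition that the algorithm uses.

## References

Barbosa, R., Ene, A., Nguyen, H. L., and Ward, J. The power of randomization: Distributed submodular maximization on massive datasets. In *International Conference on Machine Learning*, 2015a. arXiv:1502.02606.

Barbosa, R., Ene, A., Nguyen, H. L., and Ward, J. A new framework for distributed submodular maximization. arXiv:1507.03719, 2015b.

Chen, Y., Dey, T., and Kuhnle, A. Scalable distributed algorithms for size-constrained submodular maximization in the MapReduce and adaptive complexity models. arXiv:2206.09563, 2022.

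Edmonds, J. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pp. 69–87. Gordon and Breach, 1970.

Gärtner, B. and Welzl, E. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

Gopal, S., Ferdous, S. M., Maji, H. K., and Pothen, A. GreedyML: A parallel algorithm for maximizing constrained submodular functions. arXiv:2403.10332, 2024.

Lucic, M., Bachem, O., Zadimoghaddam, M., and Krause, A. Horizontally scalable submodular maximization. In *International Conference on Machine Learning*, 2016. arXiv:1605.09619.

Mirrokni, V. and Zadimoghaddam, M. Randomized composable core-sets for distributed submodular maximization. In *ACM Symposium on Theory of Computing*, 2015. arXiv:1506.06715.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.
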